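# On the Power of Equivalence Queries: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1994, Gavaldà proved that an honest class without approximate fingerprints can be learned from Equivalence queries in polynomial time, using an oracle in the polynomial-time hierarchy. His proof and its refinements rely on Stockmeyer's approximate counting or on universal hashing. Here we give a short, self-contained proof that needs neither. The learner has one rule for choosing a query, and its analysis rests on one double-counting identity.

## 1 Introduction

In learning from Equivalence queries [2], the learner proposes hypotheses and receives a counterexample to each wrong one. Angluin isolated a combinatorial obstacle to learning in this model, and found it in automata, grammars, and DNF formulas.

**Theorem 1** [3] *No representation class with approximate fingerprints is learnable from Equivalence queries.*

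Gavaldà showed that this is the only obstacle for a learner that may consult the polynomial-time hierarchy, PH. The purpose of this paper is to give a simpler proof of his theorem.

**Theorem 2** [6] *Let $\mathcal C$ be an honest representation class without approximate fingerprints. Then some deterministic polynomial-time algorithm with an oracle in* PH *learns $\mathcal C$ from Equivalence queries.*

The two theorems have the following consequence.

**Corollary 3** [6] *Assume* P = NP. *Then the honest classes learnable from Equivalence queries are exactly those without approximate fingerprints.*

The hypothesis of Theorem 2 provides a query whose short counterexamples all eliminate many candidates. The difficulty is to find such a query within PH. Gavaldà applies a relativized form of Stockmeyer's theorem [16] to two counting functions, and compares the quotient of the estimates with a threshold. Stockmeyer's theorem rests in turn on Sipser's hashing lemma [15] and an amplification step.

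Later work lowered the oracle and treated other queries. Bshouty et al. [4] learn circuits with a $\Sigma_3^{\rm p}$ oracle. Hellerstein et al. [9] obtain a $\Sigma_4^{\rm p}$ bound when Membership queries are also allowed. Closest to Theorem 2, Köbler and Lindner [11] use hashing to show that polynomial query complexity implies polynomial-time learning with a $\Sigma_2^{\rm p}$ oracle; see also [12].

We keep Gavaldà's plan of eliminating candidates, but choose the query differently. Regard the candidates eliminated by a counterexample as a set $K$ of bit vectors, and ask for the least dimension of a subspace $W$ such that $K+W$ is the whole space. *The learner asks the query for which this dimension is smallest in the worst case.* The rule is in PH by its very wording. It involves no estimate of the number of candidates, no quotient, and no threshold. The dimension determines $\|K\|$ only up to a linear factor, but that factor merely multiplies the number of queries, so no amplification is needed.

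The relation between this dimension and $\|K\|$ takes a few lines to prove, and the argument is not new. It is the greedy construction of linear covering codes [5], which also appears in [1, 14]. Certifying that a set is large by a covering property goes back to Lautemann [13] and to Goldwasser and Sipser [8]. Our contribution is the observation that this argument alone proves Theorem 2.

The short proof uses an oracle in $\Sigma_7^{\rm p}$. The proof in [6] uses $\Sigma_6^{\rm p}$, with a remark that $\Sigma_3^{\rm p}$ is possible. As a supplement, we show that a variant of the same identity reaches the level obtained by Köbler and Lindner.

**Theorem 4** (cf. [11]) *The oracle in Theorem 2 can be taken in $\Sigma_2^{\rm p}$.*

Section 2 fixes the model, and Section 3 spells out the hypothesis. Section 4 contains the proof of Theorem 2. Section 5, which that proof does not use, establishes Theorem 4.

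## 2 Preliminaries

**Languages.** Let $\Sigma=\{0,1\}$, and order $\Sigma^\star$ by length and then lexicographically. We write $|x|$ for the length of a string, $\|X\|$ for the cardinality of a set, and $\Sigma^{\le n}$ for the set of strings of length at most $n$. For a language $c$ put $c^{\le n}=c\cap\Sigma^{\le n}$, and for a class $T$ of languages put $T^{\le n}=\{c^{\le n}:c\in T\}$.

**Representation classes.** A *representation class* $\mathcal C=(R,\Phi)$ consists of a set $R\subseteq\Sigma^\star$ of representations and a map assigning a *concept* $\Phi(r)\subseteq\Sigma^\star$ to each $r\in R$. We write $\chi_c$ for the characteristic function of $c$, and abbreviate $\chi_{\Phi(r)}(w)$ to $r(w)$. The *size* of a concept is the least length of a representation for it. The class is *honest* if both $R$ and $\{(r,w):r\in R,\ w\in\Phi(r)\}$ are in P.

**Learning.** A teacher holds a target concept $c$ of $\mathcal C$. To a query $r\in R$ it replies YES if $\Phi(r)=c$. Otherwise it returns an arbitrary *counterexample*, a string on which $\Phi(r)$ and $c$ differ. A learner must halt with a representation of $c$, whichever counterexamples it is given. Its time must be polynomial in the size of $c$ and the length of the longest counterexample received. It is told neither quantity in advance.

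## 3 Classes without Approximate Fingerprints

We use Gavaldà's version [6] of Angluin's definition.

**Definition 5** A pair $(w,b)$ is an *$\alpha$-approximate fingerprint* for a finite class $T$ if fewer than $\alpha\|T\|$ members $c$ of $T$ satisfy $\chi_c(w)=b$.

The class $\mathcal C$ *has approximate fingerprints* if there are polynomials $p_1,p_2$ such that, for every polynomial $q$ and infinitely many $n$, some class $T$ of concepts of size at most $p_1(n)$ satisfies:

i) $T^{\le p_2(n)}$ has at least two members;

ii) for each $r\in R$ with $|r|\le q(n)$ there is a $w\in\Sigma^{\le p_2(n)}$ such that $(w,r(w))$ is a $1/q(n)$-approximate fingerprint for $T^{\le p_2(n)}$.

If $\mathcal C$ has no approximate fingerprints, then there is a polynomial $q$, with natural coefficients, that has the following property.

> **(H)** For every $n\ge1$ and every nonempty class $T$ of concepts of size at most $n$, there is an $r_0\in R$ with $|r_0|\le q(n)$ that, on each $w\in\Sigma^{\le n}$, agrees with at least $\|T^{\le n}\|/q(n)$ members of $T^{\le n}$.

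Indeed, negating the definition with $p_1(n)=p_2(n)=n$ gives this, except when $\|T^{\le n}\|=1$ or $n$ is below some constant $n_0$. In both exceptional cases $\|T^{\le n}\|\le2^{n_0}$. Enlarge $q$ so that $q(n)\ge n+2^{n_0}$. Then a shortest representation of any member of $T$ serves as $r_0$ in those cases.

## 4 Necessity of Approximate Fingerprints, by Covering

We now prove Theorem 2. Let $\mathcal C=(R,\Phi)$ be honest, and let $q$ satisfy (H).

**Covering.** Let $m\ge1$ and $G=\mathbb F_2^m$. For a nonempty $K\subseteq G$, let $\delta(K)$ be the least $d\ge 0$ for which there are $v_1,\dots,v_d\in G$ with

$$K+\mathrm{span}(v_1,\dots,v_d)=G.$$

Thus $\delta(K)\le m$. Put $\delta(\emptyset)=\infty$.

**Lemma 6** *If $K\neq\emptyset$ and $d=\delta(K)$, then $2^{m-d}\le\|K\|<2m\cdot2^{m-d}$.*

*Proof.* The first inequality holds because $2^d$ translates of $K$ cover $G$. The second is trivial for $d=0$, so let $d\ge1$.

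We choose vectors one at a time. If $B$ is the set of points not yet covered, then adding a vector $v$ leaves $B\cap(B+v)$ uncovered. Each pair $(y,z)\in B\times B$ satisfies $y=z+v$ for exactly one $v$, so

$$\sum_{v\in G}\|B\cap(B+v)\|=\|B\|^2 .$$

Hence some $v$ takes the uncovered fraction from $\beta=\|B\|/2^m$ to at most $\beta^2$. After $d-1$ such choices a point is still uncovered, by the minimality of $d$. Therefore

$$e^{-m}<2^{-m}\le\bigl(1-\|K\|/2^m\bigr)^{2^{d-1}}\le e^{-\|K\|\,2^{d-1-m}},$$

which gives the second inequality. $\square$

**Notation.** The learner works in stages $n=1,2,\dots$ In stage $n$ we put $m=n+1$ and identify each $x\in\Sigma^{\le n}$ with the vector $x10^{n-|x|}$ of $G$. The learner keeps a *sample* $s\subseteq\Sigma^{\le n}\times\{0,1\}$.

A *candidate* is an $x\in R\cap\Sigma^{\le n}$ such that

- $x(w)=b$ for every $(w,b)\in s$, and
- every $x'\in R$ that precedes $x$ has $x'(u)\ne x(u)$ for some $u\in\Sigma^{\le n}$.

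The second condition selects one name for each set $\Phi(x)^{\le n}$. Let $V$ be the set of candidates for the current $n$ and $s$, so $\|V\|<2^m$. For $r\in R$ and $w\in\Sigma^{\le n}$ define

$$K(r,w)=\{x\in V:x(w)=r(w)\},\qquad \mathit{cost}(r)=\max_{w\in\Sigma^{\le n}}\delta(K(r,w)).$$

Thus $K(r,w)$ consists of the candidates eliminated when $w$ is a counterexample to $r$.

**Algorithm.** The learner is shown in Figure 1. As soon as any query is answered YES, it outputs that query and halts, so its output is always correct.

```
1.  for n := 1, 2, 3, ... do
2.      if the n-th string of Σ* is in R then ask it;
3.      s := ∅;
4.      while V ≠ ∅ do
5.          find r of least cost among all r ∈ R with |r| ≤ q(n);
6.          ask r, and let w be the counterexample;
7.          if |w| > n then leave the while loop;
8.          s := s ∪ {(w, 1 − r(w))}
```

Figure 1. The learner.

**Progress.** Suppose $V\ne\emptyset$. Applying (H) to $\{\Phi(x):x\in V\}$ gives an $r_0$, eligible in line 5, such that $\|K(r_0,w)\|\ge\|V\|/q(n)$ for all $w\in\Sigma^{\le n}$. In particular $\mathit{cost}(r_0)\le m$.

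Let $d$ be the cost of the query $r$ actually chosen. Since $d\le\mathit{cost}(r_0)$, some $w_0$ has $\delta(K(r_0,w_0))\ge d$. By Lemma 6, for every $w\in\Sigma^{\le n}$,

$$\|K(r,w)\|\ \ge\ 2^{m-d}\ >\ \frac{\|K(r_0,w_0)\|}{2m}\ \ge\ \frac{\|V\|}{2m\,q(n)} .$$

After $i$ executions of line 8 we therefore have $\|V\|<2^me^{-i/(2mq(n))}$. So the while loop runs at most $2m^2q(n)$ times in stage $n$.

**Termination.** Each stage is finite, and line 2 eventually reaches a representation of the target. Hence the learner halts. (Line 2 is Gold's identification by enumeration [7]. Its only role is to stop a teacher who gives longer and longer counterexamples forever.)

Let $N$ be the size of the target $c$. If $n\ge N$, the first $x\in R$ with $\Phi(x)^{\le n}=c^{\le n}$ remains a candidate throughout stage $n$. Such a stage can end only with YES or with a counterexample longer than $n$. So at every moment $n\le\max\{1,N,\ell\}$, where $\ell$ is the length of the longest counterexample received so far.

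**Time complexity.** It remains to carry out lines 4 and 5 in time polynomial in $n$. For $d\le m$, a query of cost at most $d$ exists if and only if

$$\exists r\in R\cap\Sigma^{\le q(n)}\ \ \forall w\in\Sigma^{\le n}\ \ \exists v_1,\dots,v_d\in G\ \ \forall y\in G\ \ \exists a\in\{0,1\}^d:\quad y+\sum_i a_iv_i\in K(r,w).$$

All quantified objects have length polynomial in $n$. By honesty, membership in $K(r,w)$ is a $\Pi_2^{\rm p}$ predicate, the two quantifiers being those on $x'$ and $u$ in the definition of a candidate. So the displayed condition on $(0^n,s,d)$ is in $\Sigma_7^{\rm p}$. It stays there if we prescribe a prefix of $r10^{q(n)-|r|}$, and we take this last predicate as the oracle.

The learner tries $d=0,\dots,m$. As seen above, some $d$ succeeds if $V\neq\emptyset$. None succeeds if $V=\emptyset$, so this decides line 4. For the least successful $d$, prefix search yields the query of line 5.

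There are at most $\max\{1,N,\ell\}$ stages, and each takes time polynomial in $N$ and $\ell$. This proves Theorem 2. $\square$

## 5 On the level of the oracle

This section proves Theorem 4. We save quantifiers by allowing several names for a concept, and by bounding the number of surviving candidates from above.

Drop the second condition in the definition of a candidate. Then membership in $V$ is decidable in polynomial time, and line 4 is an NP question. Only the rule in line 5 needs to be replaced. Assume $V\ne\emptyset$, and put

$$\varepsilon=\frac1{5m\,q(n)},\qquad t=\frac m\varepsilon,\qquad M=\frac m{\varepsilon^2},\qquad S(r,w)=V\setminus K(r,w).$$

**Multiplicities.** For $1\le k<2^m$, let $T_k$ consist of the sets that equal $\Phi(x)^{\le n}$ for at least $k$ candidates $x$. Since $\sum_k\|T_k\|=\|V\|$ and $\sum_k1/k\le m$, some $k$ has $k\|T_k\|\ge\|V\|/m$. Apply (H) to a class $T$ with $T^{\le n}=T_k$. This gives an $r_0$ with $\|K(r_0,w)\|\ge k\|T_k\|/q(n)$, and hence

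$$\|S(r_0,w)\|\le(1-5\varepsilon)\|V\|\qquad\text{for all }w\in\Sigma^{\le n}.\tag{1}$$

**Loads.** For $S\subseteq G$ and $v=(v_1,\dots,v_d)\in G^d$, let

$$L(S,v)=\max_{y\in G}\ \Bigl\|\Bigl\{a\in\{0,1\}^d:\ y+\sum_i a_iv_i\in S\Bigr\}\Bigr\| .$$

Averaging over $y$ shows that $L(S,v)\ge2^{d-m}\|S\|$. For the opposite direction we use the exponential potential of Jaber, Kumar, and Zuckerman [10].

**Lemma 7** *For uniformly random $v\in G^d$, we have $\mathbb E\,L(S,v)\le(1+\varepsilon)\bigl(2^{d-m}\|S\|+m/\varepsilon\bigr)$.*

*Proof.* Let $h_i(y)$ count the $a\in\{0,1\}^i$ with $y+\sum_{j\le i}a_jv_j\in S$. Let $F_i$ be the average of $(1+\varepsilon)^{h_i(y)}$ over $y\in G$, so $F_0=1+\varepsilon\|S\|/2^m$.

Since $h_{i+1}(y)=h_i(y)+h_i(y+v_{i+1})$, the average of $F_{i+1}$ over $v_{i+1}$ is $F_i^2$. By concavity $\mathbb E\ln F_{i+1}\le2\,\mathbb E\ln F_i$, and so $\mathbb E\ln F_d\le\varepsilon2^{d-m}\|S\|$.

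Finally, $(1+\varepsilon)^{L(S,v)}\le2^mF_d$. Take logarithms and expectations, and use $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. $\square$

**Algorithm.** Consider integers $0\le d\le m+M$ and $0\le b\le2M$. Say that $r\in R\cap\Sigma^{\le q(n)}$ *achieves* $(d,b)$ if there are $t$ tuples in $G^d$ such that, for each $w\in\Sigma^{\le n}$, one of these tuples $v$ has $L(S(r,w),v)\le b$. In that case $\|S(r,w)\|\le b\,2^{m-d}$ for all $w\in\Sigma^{\le n}$. The new line 5 finds an achievable pair with least $b\,2^{m-d}$, and an $r$ that achieves it.

For given $r$ and tuples, failure has a polynomial-size witness: a string $w$ and, for each tuple, a point $y$ with $b+1$ distinct vectors $a$. So achievability is a $\Sigma_2^{\rm p}$ question, also with a prescribed prefix of the padded $r$. There are polynomially many pairs $(d,b)$, so line 5 takes polynomial time with a $\Sigma_2^{\rm p}$ oracle.

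**Progress.** Take the least $d\ge0$ with $\lambda=2^{d-m}\|V\|\ge M$. Then $1\le d\le m+M$, $\lambda<2M$, and $m/\varepsilon\le\varepsilon\lambda$. By (1) and Lemma 7, for each $w\in\Sigma^{\le n}$,

$$\mathbb E\,L(S(r_0,w),v)\le(1+\varepsilon)(1-4\varepsilon)\lambda\le(1-3\varepsilon)\lambda .$$

Let $b=\lfloor(1-2\varepsilon)\lambda\rfloor$. By Markov's inequality, $L(S(r_0,w),v)>b$ has probability at most $(1-3\varepsilon)/(1-2\varepsilon)\le1-\varepsilon$. So $t$ independent tuples all fail for $w$ with probability at most $e^{-m}$. There are fewer than $2^m$ strings $w$, and therefore $r_0$ achieves $(d,b)$.

Since $b\,2^{m-d}\le(1-2\varepsilon)\|V\|$, each execution of line 8 multiplies $\|V\|$ by at most $1-2\varepsilon$. The while loop thus runs at most $t$ times per stage. Termination and the bound on the number of stages are as in Section 4. This proves Theorem 4. $\square$
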